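# Tight Mediator Bounds and Compact Representations for Low-Degree Deviations in General Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Farina, and Sandholm (2024a) proved that the linear deviations of an extensive-form game are exactly those that a player can carry out by questioning one untimed mediator. For deviations of degree $k$ that send pure strategies to pure strategies, the best known extension uses $O(k^3D^3)$ mediators, where $D$ is the depth of the decision problem. In this paper, we determine the number of mediators for every decision problem and every degree $k\ge2$, up to a factor that depends only on $k$. The answer is the Strahler number $h$ of the player's observations, which is at most $\min\{D+1,\log_2 d\}$ when there are $d$ sequences. We show that $O(k^3h\log k)$ mediators always suffice, and that $h-2$ are always necessary, even to capture the equilibria of quadratic deviations. We then show that all degree-$k$ deviations fit into one explicit DAG decision problem of size $d^{O(k^3\log k)}$. For fixed $k$, counterfactual regret minimization therefore handles these deviations in polynomial time at any depth. The previous DAG had size $d^{O(k^3D^3)}$.

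## 1 Introduction

A learner has low $\Phi$-regret if no transformation in a set $\Phi$ would have substantially improved its past play. When all players of a game have low $\Phi$-regret, their average play approximates the corresponding kind of correlated equilibrium. Competing with all transformations at a polynomial rate is impossible in extensive-form games (Daskalakis et al., 2024), so it matters which smaller sets can be understood and learned.

Such sets are usually specified in one of two ways. An algebraic definition restricts the form of the transformation, as with the linear deviations of Farina and Pipis (2023). An operational definition restricts what the player may ask a mediator who holds the recommended strategy. Operational definitions explain what an equilibrium protects against. They also turn the choice of a deviation into a decision problem, to which counterfactual regret minimization (CFR) applies.

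The main theorem of Zhang et al. (2024a) says that the two approaches agree in degree one: linear deviations are those implementable with one mediator who may be queried at any time. Zhang et al. (2024b) introduced deviations with several mediators. They showed that $O(k^3D^3)$ mediators implement every degree-$k$ map from pure strategies to pure strategies, where $D$ is the depth after actions are made binary. This bound is vacuous on deep trees. To our knowledge, it was not known whether any dependence on the tree is needed.

We give two results. The first identifies the correct dependence on the tree. It is stated in terms of the *rank* $h$, a Strahler number that counts only branching at observation points.

**Theorem (Mediators for every degree).** *In every decision problem of rank $h$, and for every $k\ge2$, the number of mediators needed to implement all degree-$k$ deviations is at least $h-2$ and at most $O(k^3h\log k)$.*

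For fixed $k\ge2$, the answer is thus $\Theta(h)$ on each individual tree, and $\Theta(\log d)$ on the worst tree with $d$ sequences. Degree one is the only positive degree at which the number of mediators is independent of the game. We do not settle the exponent of $k$, but we show that it lies between $2$ and $3$.

The generic DAG for $m$ mediators has size $d^{O(m)}$. By our lower bound, counting mediators cannot make this polynomial, even for $k=2$. Our second result avoids the obstacle by bounding the information that the deviator collects.

**Theorem (Polynomial-size representation).** *For every decision problem with $d$ sequences and every $k\ge2$, there is an explicit DAG decision problem of size $d^{O(k^3\log k)}$ whose strategies are valid deviations and include all those of degree $k$. CFR on this DAG yields regret $d^{O(k^3\log k)}\sqrt T$ against degree-$k$ deviations.*

Methods based on the ellipsoid algorithm or on approachability attain the better exponent $O(k)$ for polynomial deviations, without describing the deviation set (Zhang et al., 2025; Anagnostides et al., 2026). What is new in the second theorem is the explicit polynomial-size description and the resulting applicability of CFR. Appendix B compares the results and credits the techniques we use.

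## 2 Preliminaries

We adopt the notation of Zhang et al. (2024a).

### 2.1 Tree-Form Decision Problems

A *tree-form decision problem* is a finite rooted tree whose levels alternate between *observation points* $\sigma\in\Sigma$, also called *sequences*, and *decision points* $j\in\mathcal J$. The root $\varnothing$ and the leaves are sequences. A decision point $j$ has parent $p_j$ and one child $ja$ for each action $a\in A_j$. The children of $\sigma$ form the set $C_\sigma$, and the environment signals which of them comes next.

We write $d=|\Sigma|$. The *depth* $D$ is the largest number of decision points on a path from the root. Two nodes are *incomparable* if neither is an ancestor of the other.

A pure strategy is represented by $x\in\{0,1\}^\Sigma$, with $x(\sigma)=1$ when it takes all actions leading to $\sigma$. It *reaches* $j$ if $x(p_j)=1$. We write $\mathcal X$ both for the set of pure strategies and for the problem. The convex hull $\operatorname{co}\mathcal X$ consists of the nonnegative solutions of
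$$x(\varnothing)=1,\qquad x(p_j)=\sum_{a\in A_j}x(ja)\quad(j\in\mathcal J).\tag{1}$$

We assume that $\mathcal X$ has a decision point and that each decision point has at least two actions, since points with one action can be contracted. Auxiliary problems, denoted $\mathcal Y$, may have points with one action.

### 2.2 Polynomial Deviations and $\Phi$-Regret

A function on pure strategies has *degree at most $k$* if it agrees there with a polynomial of degree at most $k$ in the coordinates. For a map between strategy sets, we require this of every output coordinate. Following Zhang et al. (2024b), the set $\Phi^k_{\rm poly}$ of *degree-$k$ deviations* consists of the maps $\mathcal X\to\mathcal X$ of degree at most $k$. Appendix A.2 explains why the outputs must be pure.

In round $t$, a learner chooses a distribution $\pi^{(t)}$ on $\mathcal X$ and then sees a utility vector $u^{(t)}\in[0,1]^\Sigma$. For a set $\Phi$ of maps $\mathcal X\to\operatorname{co}\mathcal X$, its *$\Phi$-regret* is
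$$\max_{\phi\in\Phi}\sum_{t=1}^T\mathbb E_{x\sim\pi^{(t)}}\langle u^{(t)},\phi(x)-x\rangle .$$
In a game, a distribution over pure profiles is a *$\Phi$-equilibrium* if no player gains in expectation by applying one of its deviations to its recommended strategy.

## 3 Mediators and Rank

**Definition 3.1** (Zhang et al., 2024a,b). A deviator plays $\mathcal X$ with the help of $m$ mediators, all holding the same $x\in\mathcal X$. Each mediator has a state in $\Sigma$, initially $\varnothing$. Before each action, the deviator may make any number of queries. A query names a mediator, in state $\tau$ say, and a point $v\in C_\tau$. The mediator reports the action $b$ with $x(vb)=1$ and moves to state $vb$.

A deviator induces the map $\phi$ in which $\phi(x)(\sigma)$ is the probability that it takes all actions leading to $\sigma$ when the signals lead there. The maps induced by possibly randomized deviators form the set $\Phi^m_{\rm med}$.

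The set $\Phi^1_{\rm med}$ consists of the *untimed communication* deviations. The result we extend is the following.

**Theorem 3.2** (Zhang et al., 2024a). *$\Phi^1_{\rm med}$ is the set of linear maps $\mathcal X\to\operatorname{co}\mathcal X$, and it equals $\operatorname{co}\Phi^1_{\rm poly}$.*

One direction extends at once. Fix a deterministic $m$-mediator deviator and a sequence $\sigma$. Each transcript in which it plays $\sigma$ occurs exactly when $x(\tau_1)\cdots x(\tau_m)=1$, where the $\tau_i$ are the final mediator states. Summing over transcripts gives $\Phi^m_{\rm med}\subseteq\operatorname{co}\Phi^m_{\rm poly}$. The other direction is measured by
$$m_k(\mathcal X):=\min\{m:\Phi^k_{\rm poly}\subseteq\Phi^m_{\rm med}\}.$$

Two observations underlie our lower bounds.

- The queries of one mediator lie on one path from the root. Querying $m$ pairwise incomparable points therefore takes $m$ mediators.
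- If a randomized deviator induces a map into $\mathcal X$, every deterministic deviator in its support induces the same map, because the outputs are $0/1$ vectors.

**Definition 3.3.** The *rank* of a node is defined from the leaves up.

1. A leaf has rank $0$.
2. A decision point has rank $h(j)=\max\{1,\max_a h(ja)\}$.
3. A non-leaf observation point has the largest rank among its children, plus one if at least two children attain it.

The rank of $\mathcal X$ is $h=h(\varnothing)$.

By induction, a node of rank $r\ge1$ has at least $2^r$ leaves below it, and the rank of a decision point is at most the depth of its subtree. Hence
$$h\le\min\{D+1,\log_2d\}.$$
The rank can be far smaller than both bounds. Suppose the player observes one bit and then repeatedly decides whether to stop. Then $h=2$ while $D=\Theta(d)$.

## 4 The Number of Mediators Needed for Degree $k$

Define
$$q(k,D):=11k^3D\cdot\min\{D,\lceil\log_2(2k)\rceil\}.$$

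**Theorem 4.1.** *For every decision problem $\mathcal X$ of rank $h$ and every $k\ge2$,*
$$h-2\le m_k(\mathcal X)\le q(k,h).$$

In particular, on a family of decision problems, a bounded number of mediators captures degree $k\ge2$ if and only if the ranks are bounded. This section states the results from which the theorem follows. Their proofs are in Appendices C and D.

For the upper bound, we first count queries in place of mediators. Suppose the deviator plays $\mathcal X$ while its input is a strategy $y$ of a possibly different problem $\mathcal Y$.

Its *record* $K$ is the set of answers $vb$ received so far, and starts as the empty record $K_0$. A decision point $v$ of $\mathcal Y$ is *open* if it has not been queried and $p_v\in K\cup\{\varnothing\}$. Let $O(K)$ be the set of open points. A *query deviator* may query any open $v$, which adds to $K$ the sequence $vb$ with $y(vb)=1$. A *run* is one play of $\mathcal X$, for one input and one choice of signals.

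**Theorem 4.2.** *Let $\mathcal Y$ have depth at most $D$, and let $k\ge1$. Every map $\phi:\mathcal Y\to\mathcal X$ of degree at most $k$ is induced by a deterministic query deviator that makes at most $q(k,D)$ queries in each run.*

The bound does not depend on $\mathcal X$, so we are free to present the input in a shallower form. An *encoding* of $\mathcal X$ is a problem $\mathcal Y$ together with a linear map $\lambda$ that restricts to a bijection $\mathcal Y\to\mathcal X$. The inverse need not be linear. If $\phi$ has degree at most $k$, then so does $\phi\circ\lambda$.

**Lemma 4.3.** *$\mathcal X$ has an encoding of depth at most $h$ in which every query to $\lambda^{-1}(x)$ can be answered by one fresh mediator holding $x$.*

Applying Theorem 4.2 to $\phi\circ\lambda$ gives the upper bound in Theorem 4.1. The lower bound is trivial for $h\le2$. For $h\ge3$, it follows from a stronger statement about equilibria.

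**Theorem 4.4.** *Let $\mathcal X$ have rank $h\ge3$. There is a two-player game in which player 1 faces $\mathcal X$, with a $\Phi^{h-3}_{\rm med}$-equilibrium at which player 1 has a profitable deviation in $\Phi^2_{\rm poly}$.*

Finally, the costs of degree and rank multiply. Let $\operatorname{DT}(g)$ denote the deterministic decision-tree depth of a Boolean function $g$.

**Theorem 4.5.** *Let $g:\{0,1\}^N\to\{0,1\}$ have degree $r\ge1$, and let $n\ge2$. There is a decision problem with rank $n+1$ and $d\le N4^{n+1}$ for which $m_{3r}(\mathcal X)\ge(n-1)\operatorname{DT}(g)$.*

Göös, Pitassi, and Watson (2018) construct functions on $\operatorname{poly}(r)$ variables with degree at most $r$ and decision-tree depth at least $r^2/\operatorname{polylog}r$. Taking any $n\ge\max\{2,\log_4N\}$ gives problems with
$$m_k(\mathcal X)\ge\frac{k^2}{\operatorname{polylog}k}\cdot\log d .$$
On the hypercube, which has rank $2$, each mediator reads one bit. Lowering the exponent $3$ in Theorem 4.1 would therefore improve the bound $\operatorname{DT}(g)=O(\deg(g)^3)$ of Midrijanis (2004).

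## 5 Example

The following example shows why degree two differs from degree one. There is a decision point $j_w$ for each binary string with $1\le|w|\le n$, and the root has children $j_0,j_1$. At $j_w$ the player either *quits*, which ends the play, or *goes on*. If it goes on and $|w|<n$, a signal sends it to $j_{w0}$ or $j_{w1}$. Here $h=n+1$ and $d<2^{n+2}$.

Consider the deviation that quits one step early. It quits at $j_w$ exactly when $x$ reaches both $j_{w0}$ and $j_{w1}$ and quits at both. Each such event is a product of two coordinates of $x$. Along a path, the events are mutually exclusive, so the indicator that none has occurred is one minus their sum. The deviation is therefore quadratic.

Now let $x$ go on everywhere. Before acting at $j_w$ with $|w|<n$, the deviator must query at least one of $j_{w0},j_{w1}$. The signal may then send it to the other one, which strands the mediator it just used. After $n-1$ such steps, it has queried $n-1$ pairwise incomparable points. Thus $\log_2d-O(1)$ mediators are necessary.

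## 6 Regret Minimization on a Polynomial-Size DAG

Theorem 4.2 bounds the total number of queries. If the encoding has logarithmic depth and constant branching, then only polynomially many records are that short. Formula balancing provides such an encoding.

**Lemma 6.1.** *$\mathcal X$ has an encoding $(\mathcal Y,\lambda)$ of depth at most $4\log_2d+1$ with at most $4^i$ records of size $i$, each having at most $i+1$ open points. The encoding can be built, and $\lambda^{-1}$ evaluated, in time $\operatorname{poly}(d)$.*

Fix this encoding and $k\ge2$, and let $q=q(k,\lceil4\log_2d\rceil+1)$. For each record $K$ with $|K|\le q$, introduce a variable $\mathbf A(\sigma,K)$ for every $\sigma\in\Sigma$. It represents playing $\sigma$ while holding $K$. If $|K|<q$, also introduce a variable $\mathbf B(j,K,v)$ for every $j\in\mathcal J$ and $v\in O(K)$. It represents querying $v$ at $j$ while holding $K$. For $|K|=q$, read $\mathbf B(j,K,v)$ as zero.

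Let $\operatorname{tips}(K)$ be the set of members of $K$ with no proper descendant in $K$. We require all variables to be nonnegative, and impose
$$
\begin{aligned}
\mathbf A(\varnothing,K)&=\mathbb 1[K=K_0],\\
\mathbf A(p_j,K)+\sum_{vb\in\operatorname{tips}(K)}\mathbf B(j,K\setminus\{vb\},v)&=\sum_{a\in A_j}\mathbf A(ja,K)+\sum_{v\in O(K)}\mathbf B(j,K,v)
\end{aligned}\tag{2}
$$
for all $j$ and $K$. These are the flow constraints of a DAG decision problem with states $(j,K)$. Let $\mathcal Y_K$ be the set of strategies consistent with $K$. A solution of (2) defines the map
$$\phi_{\mathbf A}(x)(\sigma)=\sum_{K:\ \lambda^{-1}(x)\in\mathcal Y_K}\mathbf A(\sigma,K).\tag{3}$$

**Theorem 6.2.** *System (2) has size $d^{O(k^3\log k)}$. For every solution, $\phi_{\mathbf A}$ maps $\mathcal X$ into $\operatorname{co}\mathcal X$. Every $\phi\in\Phi^k_{\rm poly}$ equals $\phi_{\mathbf A}$ for some $0/1$ solution.*

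We can now combine CFR on DAGs (Zinkevich et al., 2007; Zhang et al., 2023) with the reduction of Gordon et al. (2008), in the expected-fixed-point form of Zhang et al. (2024b).

**Theorem 6.3.** *A CFR-based algorithm has $\Phi^k_{\rm poly}$-regret $d^{O(k^3\log k)}\sqrt T$ and uses $d^{O(k^3\log k)}\sqrt T$ arithmetic operations per round.*

The proofs are in Appendix E.

## 7 Conclusion and Future Research

The correspondence between linear deviations and one mediator extends to every fixed degree, at a cost proportional to the rank of the decision problem. Although that cost is unbounded, the deviations of any fixed degree lie in a DAG of polynomial size. Our results are theoretical, and the constants in the exponent are large. We leave three questions.

1. Can the factor $\log k$ be removed from Theorem 4.1?
2. What is the correct exponent of $k$? Can signals force a larger one than in ordinary query complexity?
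3. Is there a DAG of size $d^{O(k)}$ containing all degree-$k$ deviations?

## A Discussion

### A.1 The Linear Case

For $k=1$ and $\mathcal Y=\mathcal X$, the deviator of Appendix C needs only one mediator. Its batches are single points. Two incomparable batches would contradict inequality (4) with $L=1$, so its queries proceed down a single path. The construction thus recovers $\Phi^1_{\rm poly}\subseteq\Phi^1_{\rm med}$. It does not recover the further fact, contained in Theorem 3.2, that every linear map into $\operatorname{co}\mathcal X$ is a mixture of pure ones.

### A.2 Why the Outputs Must Be Pure

No bound in terms of degree and rank holds for all polynomial maps into $\operatorname{co}\mathcal X$. Take the hypercube with an even number $n$ of binary decision points, and let $x_i$ be the recommended bits. Consider the quadratic deviation that plays $1$ at the first point with probability $(\frac2n\sum_ix_i-1)^2$, and plays $0$ elsewhere.

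Suppose $n/2$ mediators sufficed. On the all-ones input, some deterministic deviator in the support plays $1$ at the first point after reading at most $n/2$ bits. It then does the same on some balanced input, where the probability must be zero. This is a contradiction.

## B Previous Results and Techniques

| Reference | Degree | Mediators sufficient | Mediators necessary | DAG size |
|---|---|---|---|---|
| Zhang et al. (2024a) | $1$ | $1$ | $1$ | $O(d^2)$ |
| Zhang et al. (2024b) | $k$ | $O(k^3D^3)$ | – | $d^{O(k^3D^3)}$ |
| This paper | $k\ge2$ | $O(k^3h\min\{h,\log k\})$ | $h-2$ on every tree | $d^{O(k^3\log k)}$ |

Since $h\le D+1$, our mediator bound is never asymptotically larger than that of Zhang et al. (2024b). Their proof extends a degree-$k$ function on $\mathcal X$ to a hypercube, which multiplies the degree by $D$, and then applies the cubic bound on decision-tree depth. They also show that the depth of the output tree causes no further loss. We work on the tree directly, so the depth enters once, and we then shorten the tree.

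Zhang et al. (2025) and Anagnostides et al. (2026) obtain depth-independent learning algorithms for polynomial deviations. Their methods bypass optimization over the deviation set and give no mediator interpretation. In a different direction, Pollatos and Marchesi (2026) obtain logarithmic linear-swap regret in self-play.

Several of our ingredients are classical.

- Querying a largest monomial and charging it to a sensitive block is the method of Midrijanis (2004).
- Bounding the number of blocks by Markov's polynomial inequality is due to Nisan and Szegedy (1994). Dafni et al. (2021) carry such relations to other domains, including the symmetric group. The new difficulty here is that blocks may be nested, which Lemma C.2 handles.
- Lemma 6.1 applies the formula balancing of Spira (1971) and Brent (1974).
- The gadget for Theorem 4.5 iterates the usual partition of the not-all-equal function into three subcubes. It was suggested by the non-causal process of Baumeler and Wolf (2016).

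## C Proof of the Upper Bound in Theorem 4.1

We need two lemmas. The first finds a useful batch of queries, and the second limits the number of batches.

**Lemma C.1.** *Let $f:\mathcal Y\to\mathbb R$ have degree at most $k$ and be nonconstant on $\mathcal Y_K$. There is $S\subseteq O(K)$, with $1\le|S|\le k$, that has the following property. For every $y\in\mathcal Y_K$, some $y'\in\mathcal Y_K$ differs from $y$ only below points of $S$ and satisfies $f(y')\ne f(y)$.*

*Proof.* The open points are pairwise incomparable. A member of $\mathcal Y_K$ is a free choice of a substrategy $y_v$ at each open $v$, so $\mathcal Y_K$ is a product set. Each coordinate is constant or depends on one factor. Hence $f$ is a sum of functions of at most $k$ factors.

Fix a reference substrategy $o_v$ in each factor. The functions
$$\prod_{v\in S}\mathbb 1[y_v=b_v],\qquad S\subseteq O(K),\quad b_v\ne o_v,$$
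form a basis of the functions on $\mathcal Y_K$. The expansion of $f$ uses only terms with $|S|\le k$. Choose a term with nonzero coefficient and largest $|S|$. Since $f$ is nonconstant, $S$ is nonempty.

Now fix the factors outside $S$ according to $y$. A term with support $S'$ becomes a multiple of a term with support $S'\cap S$. For terms that occur in $f$, maximality shows that $S'\cap S=S$ only if $S'=S$. So the chosen coefficient is unchanged, and the restricted function is nonconstant. ∎

**Lemma C.2.** *Let $\mathcal Y$ have depth at most $D$, let $F:\mathcal Y\to\{0,1\}$ have degree at most $k$, and let $F(y)=1$. Let $S_1,\dots,S_R$ be disjoint sets, each consisting of at most $k$ pairwise incomparable decision points reached by $y$. Suppose that for each $i$, some $y^i\in\mathcal Y$ differs from $y$ only below points of $S_i$ and has $F(y^i)=0$. Then $R\le q(k,D)/k$.*

*Proof.* Call $I\subseteq[R]$ *$L$-thin* if every path from the root contains at most $L$ points of $\bigcup_{i\in I}S_i$. We first show that
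$$I\text{ is }L\text{-thin}\quad\Longrightarrow\quad|I|\le k^2L^2.\tag{4}$$

For $z\in\{0,1\}^I$, call the points of $S_i$ *active* if $z_i=1$. Obtain $y^z$ from $y$ as follows: at each active $v\in S_i$ with no active proper ancestor, substitute the substrategy of $y^i$ at $v$. This is well defined because $p_v$ is below no point of $S_i$, so that $y^i(p_v)=y(p_v)=1$. The substitutions occur at incomparable points, so $y^z\in\mathcal Y$.

A coordinate $y^z(\tau)$ is determined by the first active point on the path to $\tau$, if there is one. It therefore depends on at most $L$ bits of $z$. Consequently $g(z):=F(y^z)$ is a Boolean function of degree at most $kL$. It equals $1$ at the origin and $0$ at every unit vector.

Let $P(t)$ be the expectation of $g$ on independent Bernoulli$(t)$ bits. Then $\deg P\le kL$, $P([0,1])\subseteq[0,1]$, and $P'(0)=-|I|$. Markov's polynomial inequality states that a polynomial of degree $n$ mapping $[0,1]$ into itself has derivative at most $n^2$ in absolute value there. This proves (4).

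The whole set $[R]$ is $D$-thin, so $R\le k^2D^2$. Put $L=\lceil\log_2(2k)\rceil$. If $L\ge D$, we are done.

Otherwise, sample each index independently with probability $p=L/(2eD)$. Discard a sampled index $i$ if some $v\in S_i$ has at least $L$ proper ancestors in sampled sets. The remaining indices form an $L$-thin set, as one sees by considering the deepest remaining point on any path.

Fix $v\in S_i$. Each set meets the path to $v$ at most once, and $S_i$ contains no proper ancestor of $v$. Conditional on sampling $i$, the probability that $v$ causes a discard is therefore at most
$$\binom DLp^L\le\Big(\frac{eDp}{L}\Big)^L=2^{-L}\le\frac1{2k}.$$
By a union bound over $S_i$, each index remains with probability at least $p/2$. So some $L$-thin set has size at least $pR/2$. Inequality (4) now gives
$$R\le\frac{2k^2L^2}{p}=4ek^2LD\le11k^2LD.\qquad∎$$

**Proof of Theorem 4.2.** At a decision point $j$ of $\mathcal X$, the deviator proceeds as follows, breaking ties in a fixed way.

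1. While some coordinate $\phi(\cdot)(ja)$ is nonconstant on $\mathcal Y_K$, apply Lemma C.1 to it and query all points of the resulting batch $S$.
2. Play the action $a$ for which $\phi(\cdot)(ja)$ is identically $1$ on $\mathcal Y_K$.

The loop ends because every batch queries a new point. Let $y$ be the input. By induction, $\phi(y)(p_j)=1$ whenever the deviator arrives at $j$. Hence the action in step 2 exists, is unique, and is the action of $\phi(y)$. So the deviator induces $\phi$.

Fix a run on $y$. Let $\sigma$ be the last sequence played, and let $S_1,\dots,S_R$ be the batches. Set $F=\phi(\cdot)(\sigma)$, so that $F(y)=1$. The batches are disjoint, and each consists of incomparable points reached by $y$.

Suppose $S_i$ was chosen for the coordinate $ja$. Lemma C.1 gives $y^i$, differing from $y$ only below $S_i$, with $\phi(y^i)(ja)\ne\phi(y)(ja)$. The point $j$ lies on the path to $\sigma$, so any two pure strategies that play $\sigma$ agree at $ja$. It follows that $F(y^i)=0$.

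Lemma C.2 now applies, and the run makes at most $kR\le q(k,D)$ queries. ∎

**Proof of Lemma 4.3.** Let $j$ have rank $r$. A *thread from $j$* is a path $j=j_1,a_1,\dots,j_n,a_n$ such that every $j_i$ has rank $r$, each $j_{i+1}$ lies in $C_{j_ia_i}$, and $j_na_n$ has no child of rank $r$.

An observation point directly below a decision point of rank $r$ has rank at most $r$. It therefore has at most one child of rank $r$. So a strategy that reaches $j$ follows exactly one thread from $j$.

The *side points* of a thread are the children of its sequences $j_ia_i$ that are not on the thread. They all have rank less than $r$. A substrategy at $j$ is precisely a thread together with a substrategy at each of its side points.

Define a tree $\mathcal Y_j$ recursively. Its root is a decision point with one action for each thread from $j$. That action leads to an observation point whose children are copies of $\mathcal Y_{j'}$, one for each side point $j'$. By induction, $\mathcal Y_j$ has depth at most $h(j)$, and its strategies correspond bijectively to the substrategies at $j$. Let $\mathcal Y$ be an observation point with children $\mathcal Y_j$ for $j\in C_\varnothing$.

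Suppose $y$ corresponds to $x$. Every non-root sequence played by $x$ lies on exactly one thread selected by $y$, and the selected threads contain no other sequences. Thus $x(\sigma)=\sum_\tau y(\tau)$, where $\tau$ ranges over the sequences of $\mathcal Y$ whose last action is a thread containing $\sigma$. Together with $x(\varnothing)=y(\varnothing)$, this defines the linear map $\lambda$.

An open point of $\mathcal Y$ is the root of a copy of some $\mathcal Y_j$ such that $x$ reaches $j$. A fresh mediator can be led down to $j$, and then through successive children of rank $h(j)$ until there is none. Its replies identify the thread, which answers the query. ∎

## D Proofs of the Lower Bounds

**Proof of Theorem 4.4.** We find a binary tree inside $\mathcal X$, and use one half of it for the recommendation and the other for the play.

*The binary tree.* In the subtree of any node of rank $r\ge2$, take a deepest node of rank $r$. By Definition 3.3, it is an observation point with two children of rank $r-1$. Applying this recursively from the root gives decision points $j_w$ for all binary strings with $1\le|w|\le h-1$. The points $j_{w0},j_{w1}$ are children of a common observation point, which lies below $j_w$ when $w$ is nonempty.

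The paths to these points separate only at observation points. We can therefore fix a *default* action at every decision point of $\mathcal X$ so that the default strategy reaches every $j_w$. Let $\mathrm{go}_w$ be the default sequence at $j_w$, and let $\mathrm{quit}_w$ be some other sequence at $j_w$.

*The deviation.* Let $W$ be the set of binary strings of length at most $h-3$, including the empty string. For $w\in W$, set
$$Q_w(x)=x(\mathrm{quit}_{0w0})\,x(\mathrm{quit}_{0w1}).$$
Let $\phi(x)$ quit at $j_{1w}$ when $Q_w(x)=1$, and play the default action in all other cases.

If $wb$ is a prefix of $w'$ for a bit $b$, then $Q_{w'}(x)=1$ forces $x(\mathrm{go}_{0wb})=1$. Hence $Q_wQ_{w'}=0$ on $\mathcal X$. Each coordinate of $\phi$ is either zero or a product of factors $Q_w$ or $1-Q_w$, indexed by distinct strings along a prefix chain. All cross terms vanish, so $\phi\in\Phi^2_{\rm poly}$.

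*The game.* Player 2 has utility zero and secretly chooses $\theta\in W\cup\{*\}$. Player 1 then plays $\mathcal X$. Writing $w^-$ for $w$ with its last bit removed, player 1's expected utility is
$$u_*(x)=x(\mathrm{go}_1)-\sum_{w\in W,\ |w|\ge1}\big(x(\mathrm{go}_{1w^-})-x(\mathrm{go}_{1w})\big),\qquad u_w(x)=-x(\mathrm{go}_{1w}).$$

To realize these linear functions, let chance choose signals uniformly. Let $\rho(\sigma)$ be the product of the chance probabilities on the path to $\sigma$. At a leaf, pay the sum of $u_\theta[\sigma]/\rho(\sigma)$ over the sequences on its path, where $u_\theta[\sigma]$ is the coefficient of $x(\sigma)$ in $u_\theta$.

For pure $x$, we have $u_*(x)=1$ if $x$ plays $\mathrm{go}_{1w}$ for all $w\in W$, and $u_*(x)\le0$ otherwise. Also $u_w\le0$ always.

Let $x^*$ quit at $j_1$, and let $x^w$ quit at $j_1$, $j_{0w0}$ and $j_{0w1}$. Both play the default action elsewhere. The profile draws $\theta$ uniformly and recommends $(x^\theta,\theta)$. Obedience earns $0$. The deviation $\phi$ earns $1$ when $\theta=*$ and $0$ otherwise, so it is profitable.

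*Few mediators do not help.* By linearity, it suffices to consider a deterministic deviator with $h-3$ mediators. Let $\psi$ be its induced map. If $u_*(\psi(x^*))\le0$, it does not profit. Otherwise, on input $x^*$ it plays $\mathrm{go}_{1w}$ for every $w\in W$.

We claim that for some $w$, it plays $\mathrm{go}_{1w}$ without having queried $j_{0w0}$ or $j_{0w1}$. Suppose not. For each $w$, choose a bit $b(w)$ such that $j_{0w\,b(w)}$ has been queried by then. Let $w_0$ be empty, and obtain $w_{i+1}$ by appending $1-b(w_i)$ to $w_i$. The run leading to $\mathrm{go}_{1w_{h-3}}$ then queries $j_{0w_i\,b(w_i)}$ for $i=0,\dots,h-3$. These $h-2$ points are pairwise incomparable, which is impossible with $h-3$ mediators.

Take $w$ as in the claim. The inputs $x^*$ and $x^w$ differ only below the two unqueried points, so the deviator also plays $\mathrm{go}_{1w}$ on $x^w$. It earns $-1$ there, which cancels its gain at $\theta=*$. ∎

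**Proof of Theorem 4.5.** Let $T_0$ be a leaf. Let $T_n$ be an observation point with two decision points $u,v$, each having actions $0,1$ that lead to separate copies of $T_{n-1}$. A *block* consists of three copies of $T_n$, indexed by $\mathbb Z_3$. Let $\mathcal X$ consist of $N$ blocks with all roots identified. It has rank $n+1$ and at most $N4^{n+1}$ sequences.

*The function.* Within a block, we define *triples* of sequences, one from each copy. The only triple of level $0$ consists of the three roots. Given a triple of level less than $n$, let $u_i,v_i$ be the children of its $i$th member in copy $i$. Its three *successors* are
$$\{v_i1,\ v_{i+1}0,\ u_{i+2}0\},\qquad i\in\mathbb Z_3,$$
and they belong to the next level. They have two properties.

- No strategy plays two different successors, since successors $i$ and $i+1$ conflict at $v_{i+1}$.
- Each of the six points is avoided by some successor. Indeed, successor $i+1$ avoids $v_i$, and successor $i$ avoids $u_i$.

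By the first property, distinct triples of the same level are mutually exclusive. Therefore
$$f(x)=\sum_{\{\sigma_0,\sigma_1,\sigma_2\}\text{ of level }n}x(\sigma_0)x(\sigma_1)x(\sigma_2)$$
is Boolean and has degree at most $3$. Let $f_1,\dots,f_N$ be these functions for the $N$ blocks. Let $\phi(x)$ play the action $g(f_1(x),\dots,f_N(x))$ at one fixed child of the root, and action $0$ elsewhere. Its degree is at most $3r$.

*The adversary.* Send a deterministic deviator to that child, and answer its queries as follows. In each block, maintain a current triple, initially of level $0$. The invariant is that all answers agree with this triple, and that no point of the block below it has been queried.

The first query below the current triple must be one of its six children. When this happens, mark the queried point, answer arbitrarily, and move to a successor that avoids it. Answer all other queries consistently with the triple and with earlier answers. This preserves the invariant. The marked points are pairwise incomparable, because later ones lie below a triple that avoids the earlier ones.

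As long as the level is at most $n-1$, both values of $f$ are possible. Following successors to level $n$ gives $1$. Playing $1$ at all three points $u_i$ below the current triple gives $0$.

By the definition of $\operatorname{DT}(g)$, some adversary for $g$ keeps its value undetermined until $\operatorname{DT}(g)$ variables have been queried. When a block reaches level $n-1$, query the corresponding variable from that adversary. Then *freeze* the block to a consistent strategy on which $f$ takes the returned value, and answer from that strategy afterwards.

While fewer than $\operatorname{DT}(g)$ blocks are frozen, the correct action is undetermined, since the unfrozen blocks can take either value independently. A deviator that induces $\phi$ must therefore cause at least $\operatorname{DT}(g)$ blocks to be frozen. Each contains $n-1$ marked points, and all these points are pairwise incomparable. ∎

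## E Proofs for Section 6

**Proof of Lemma 6.1.** A *formula* is a full binary tree with internal nodes labeled $\wedge$ or $\vee$, and leaves labeled by vectors in $\mathbb R^\Sigma$. A *selection* is obtained by starting at the root, taking both children of every selected $\wedge$, and taking exactly one child of every selected $\vee$. Its *value* is the sum of its leaf labels. Two formulas are *equivalent* if there is a value-preserving bijection between their selections.

Let $\mathbf 1_\sigma$ be the unit vector of $\sigma$. With any binary bracketing, define
$$G_\sigma=\mathbf 1_\sigma\wedge\bigwedge_{j\in C_\sigma}\ \bigvee_{a\in A_j}G_{ja}.$$
Then $G_\varnothing$ has $d$ leaves, and taking values is a bijection from its selections to $\mathcal X$.

Consider any formula $G$ with $n\ge2$ leaves. By repeatedly descending to the larger child, find a subformula $H$ with between $n/3$ and $2n/3$ leaves. The selections of $G$ are of two kinds.

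- Those that enter $H$ correspond to the selections of $H\wedge G'$. Here $G'$ is the $\wedge$ of the off-path children of the $\wedge$-ancestors of $H$. It is omitted if there are no such ancestors.
- Those that avoid $H$ correspond to the selections of a formula $G''$. It is obtained from $G$ by replacing the lowest $\vee$-ancestor of $H$ with its child that does not contain $H$. If there is no such ancestor, there are no such selections, and $G''$ is omitted.

Both correspondences preserve values, so $G$ is equivalent to $(H\wedge G')\vee G''$. Each of the three parts has at most $2n/3$ leaves. Recursing on the parts gives an equivalent formula of height at most $2\log_{3/2}n\le4\log_2n$. The formula and the bijection are computable in polynomial time.

Turn the balanced version of $G_\varnothing$ into $\mathcal Y$ by making each node a decision point.

- A $\vee$ has two actions, each followed by one child.
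- A $\wedge$ has one action, followed by an observation point with both children.
- A leaf has one terminal action.

Add a root observation point on top. The strategies of $\mathcal Y$ are the selections. The value $\lambda(y)$ is linear in the terminal coordinates of $y$, and the depth is at most $4\log_2d+1$.

A record of size $i$ is determined by traversing its queried points in preorder and writing one of four symbols for each. At a $\vee$, the symbol gives the answer and whether the resulting child is queried. At a $\wedge$, it says which children are queried. So there are at most $4^i$ such records. Initially one point is open, and each query increases the number of open points by at most one. ∎

**Proof of Theorem 6.2.** By Lemma 6.1, the number of variables is
$$M\le d(q+2)4^{q+1}=d^{O(k^3\log k)}.$$

Fix a solution and let $y=\lambda^{-1}(x)$. Sum the second equation of (2) over all $K$ consistent with $y$. Each $\mathbf B(j,K,v)$ with $y\in\mathcal Y_K$ and $|K|<q$ occurs once on the right. It also occurs once on the left, for the record $K\cup\{vb\}$ with $y(vb)=1$. No other $\mathbf B$ terms occur. After cancellation,
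$$\phi_{\mathbf A}(x)(p_j)=\sum_{a\in A_j}\phi_{\mathbf A}(x)(ja).$$
Moreover, $\phi_{\mathbf A}(x)\ge0$ and $\phi_{\mathbf A}(x)(\varnothing)=1$. By (1), $\phi_{\mathbf A}(x)\in\operatorname{co}\mathcal X$.

Now let $\phi\in\Phi^k_{\rm poly}$, and take the deviator of Theorem 4.2 for $\phi\circ\lambda$. Set $\mathbf A(\sigma,K)=1$ if some run plays $\sigma$ with record $K$, counting the root as played with record $K_0$. Set $\mathbf B(j,K,v)=1$ if some run queries $v$ at $j$ with record $K$. Set all other variables to zero.

Two runs that visit $(j,K)$ receive the same signals, namely those leading to $j$, and their queries are answered according to $K$. Since the deviator is deterministic, they coincide up to that state. A visited state is therefore entered in one way and left in one way, which gives (2).

For the same reason, $\mathbf A(\sigma,K)=1$ implies that the deviator plays $\sigma$ with record $K$ on every input in $\mathcal Y_K$. So the sum in (3) has exactly one nonzero term when $\phi(x)(\sigma)=1$, and none otherwise. ∎

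**Proof of Theorem 6.3.** The two steps below are those of Zhang et al. (2023) and Zhang et al. (2024b), respectively. We include them for completeness.

*External regret over (2).* Call the variables on the right of the constraint for $s=(j,K)$ the *moves at $s$*. A variable *leads to* those states in whose constraints it appears on the left. Let $c_0$ be the variable $\mathbf A(\varnothing,K_0)$, and ignore the other root variables, which vanish. The resulting graph is acyclic.

At each state $s$, run regret matching to obtain a distribution $\beta_s$ on its moves. Splitting the incoming flow according to $\beta_s$ produces a solution of (2). Given utilities $g(c)\in[0,1]$ for the variables, define
$$V(c)=g(c)+\sum_{s:\ c\text{ leads to }s}V(s),\qquad V(s)=\sum_{c\text{ at }s}\beta_s(c)V(c).$$
Give the values $V(c)$ to the local learners.

Distinct states following one variable have no common descendant, because they differ in a signal or in an answer. By induction, each $V(c)$ is then a combination of the utilities with coefficients in $[0,1]$. In particular, $V(c)\in[0,M]$.

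For any solution $Z$ of (2), substituting the definition of $V(c)$ and using the flow constraints gives
$$\sum_cZ(c)g(c)=V(c_0)+\sum_s\sum_{c\text{ at }s}Z(c)\big(V(c)-V(s)\big).$$
The double sum vanishes for the learner's own solution. Regret matching with at most $M$ actions and utilities in $[0,M]$ has regret at most $M\sqrt{MT}$ on every utility sequence (Hart and Mas-Colell, 2000). So the regret against any $0/1$ solution is at most $M^{5/2}\sqrt T$.

*Choosing the strategy.* Let $\phi^{(t)}$ be the map of the current solution, and let $N=\lceil\sqrt T\rceil$. Start from any $z_1\in\operatorname{co}\mathcal X$. Write $z_\ell$ as the mean of a distribution $\pi_\ell$ on at most $d$ pure strategies, by repeatedly subtracting the largest possible multiple of a pure strategy contained in its support. Set $z_{\ell+1}=\mathbb E_{x\sim\pi_\ell}\phi^{(t)}(x)$, which lies in $\operatorname{co}\mathcal X$ by Theorem 6.2.

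Play $\pi^{(t)}=\frac1N\sum_{\ell=1}^N\pi_\ell$. The sum telescopes, so
$$\mathbb E_{x\sim\pi^{(t)}}\langle u^{(t)},\phi^{(t)}(x)-x\rangle=\frac{\langle u^{(t)},z_{N+1}-z_1\rangle}{N}\le\frac dN.$$

Assign utility $u^{(t)}(\sigma)\Pr_{x\sim\pi^{(t)}}[\lambda^{-1}(x)\in\mathcal Y_K]$ to $\mathbf A(\sigma,K)$, and utility zero to every $\mathbf B$ variable. By (3), the utility of a solution is then $\mathbb E_{x\sim\pi^{(t)}}\langle u^{(t)},\phi_{\mathbf A}(x)\rangle$.

Every degree-$k$ deviation comes from a $0/1$ solution. The $\Phi^k_{\rm poly}$-regret is therefore at most $(M^{5/2}+d)\sqrt T$. Each round uses $N\operatorname{poly}(M,d)$ arithmetic operations. ∎
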